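# Fixed-parameter risk under model uncertainty and an unknown error law

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consistent model selection or averaging makes the worst-case normalized risk diverge. Chatterjee and Mukhopadhyay answered that, for normal errors with known variance, the risk of Bayesian model averaging stays bounded at each fixed parameter. We determine how far this answer extends when the variance is estimated and the errors need not be normal. The setting is their regression with two nested models, and the model weights are arbitrary functions of the absolute $t$-statistic. For every strongly consistent rule of this kind, a single error density with finite variance makes the normalized risk unbounded at every fixed parameter outside the smaller model. For monotone weights, boundedness at fixed parameters under all finite-variance errors is *equivalent* to locally uniform boundedness under normal errors. For monotone weights that discard a false model quickly, we find the sharp growth rate under $q$ moments, $2\le q<4$. For BIC and similar criteria we give a necessary and sufficient tail condition for boundedness.

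## Contents

1. Introduction
2. Model averaging with an estimated variance
3. Lower bounds on the risk at a fixed parameter
4. Matching upper bounds
5. Penalized criteria and some examples
6. Discussion and conclusions

## 1. Introduction

An analyst who is unsure whether a regressor belongs in a model would like to find the correct model in large samples, and to estimate well along the way. Yang [16] showed that these aims conflict. For a consistent selection or averaging scheme, the supremum over parameters of $n$ times the mean squared error tends to infinity. Leeb and Pötscher [8, 9] established the same phenomenon for post-model-selection and sparse estimators.

The parameter responsible for this divergence changes with $n$, and later work retains that feature. Casella and Consonni [2] examine which sequences of alternatives cause it. Van der Pas and Grünwald [15] show that the switch criterion loses only a factor $\log\log n$ in worst-case risk. Kirichenko and Grünwald [7] avoid the conflict by redefining the minimax rate without a fixed sample size.

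Chatterjee and Mukhopadhyay [4] argue instead that the parameter should be held fixed. Their Proposition 3.1 states that the normalized risk of a Bayesian model-averaged estimator is then bounded in $n$, for normal errors with known variance. Nishii [13] had obtained fixed-parameter risk limits for selection criteria under normal errors.

In practice the variance is estimated, and normal-theory weights are applied to errors that are not normal. This costs least squares nothing, since its risk depends on the error law only through the variance. We show that for model averaging it can remove the whole advantage of fixing the parameter.

The reason can be seen informally. Let $w(u)$ be the weight on the smaller model when the $t$-statistic is $u$, and let $\beta\ne0$ be the fixed coefficient in doubt. One error of size $y$, with $\sqrt n\ll y\ll n$, hardly moves the estimate of $\beta$. It does inflate the variance estimate, and this lowers the $t$-statistic to about $h=n\beta/y$. The normalized loss is then of order $n\beta^2w(h)^2$. Finite variance allows such a sample to have probability almost $n/y^2$. The product is $h^2w(h)^2$, which is the order of the squared bias at the *local* alternative $h/\sqrt n$.

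Our first results make this precise for all measurable weight functions. Any divergence of the worst-case normal risk over a bounded parameter set reappears, at almost the same rate, for one fixed parameter and one fixed error law (Theorem 3.1). For consistent rules, one error law serves for all $\beta\neq0$ at once (Theorem 3.2). Thus Yang's conclusion holds in this class with nothing varying except the sample size. We know of no earlier lower bound of this kind.

We then show that these bounds are sharp for monotone weights (Theorem 4.1 and Corollary 4.1). For the usual penalized criteria we identify exactly the error laws under which the risk is bounded (Theorem 5.1).

Several ideas are borrowed. Rare distant contamination goes back to Bahadur and Savage [1], and Catoni [3] uses it under a variance constraint. The effect of long tails on Student's statistic is classical; see Efron [6]. Passing from a sequence of bad laws to a single one is the condensation of singularities familiar from slow-rate theorems such as Devroye's [5]. The principle that a large sum is due to one large term is surveyed by Nagaev [11].

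Section 2 sets up the framework. Sections 3 and 4 contain the lower and upper bounds. Section 5 treats specific criteria, and Section 6 discusses the scope of the results.

## 2. Model averaging with an estimated variance

We use the regression of [4],

$$\mathbf Y=\alpha X_1+\beta X_2+\mathbf e. \tag{2.1}$$

The design $\mathbf X=(X_1,X_2)$ is non-random, and $n^{-1}\mathbf X^T\mathbf X\to Q$, where $Q$ is positive definite and $Q_{12}\ne0$. The errors are independent with a common law $P$ of mean zero and variance $\sigma^2\in(0,\infty)$. Neither $P$ nor $(\alpha,\beta)$ depends on $n$. The restricted model $R$ sets $\beta=0$, and the unrestricted model $U$ does not. The least squares estimators are $\hat\alpha(R)$ and $(\hat\alpha(U),\hat\beta(U))$.

Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that do not depend on $n$. We write $\Phi$ for the standard normal law.

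Write the residual of $X_2$ on $X_1$ as $d_nz$, with $d_n>0$ and $\|z\|^2=n$. After rescaling $X_2$ we may assume $d_n\to1$. Let $H$ be the projection onto the columns of $\mathbf X$, and put

$$\mu=\sqrt n\,d_n\beta,\qquad V=n^{-1/2}\langle z,\mathbf e\rangle,\qquad \xi=\sqrt n\,d_n\hat\beta(U)=\mu+V,$$

$$s^2=n^{-1}\|(I-H)\mathbf Y\|^2,\qquad T=\xi/s,\qquad S=\sum_{i=1}^n e_i^2\ \ge\ ns^2 .$$

Up to a deterministic factor, $T$ is the $t$-statistic for $\beta$. We study the estimators

$$\check\alpha=w_n(|T|)\,\hat\alpha(R)+\{1-w_n(|T|)\}\,\hat\alpha(U), \tag{2.2}$$

where $w_n:[0,\infty)\to[0,1]$ is any Borel function. If $s=0$ we set $|T|=\infty$ and $w_n(\infty)=0$. As in [4], a rule is *strongly consistent* if its weight on $R$ tends in probability to one when $\beta=0$, and to zero otherwise.

**Remark 2.1.** The class (2.2) contains selection and averaging by AIC and BIC, pre-tests, and averaging with $g$-prior posterior probabilities. It is also the class to which normal theory leads.

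To see this, let $p(\mathbf Y)\in[0,1]$ be any weight that is unchanged by the maps $\mathbf Y\mapsto a\mathbf Y+a'X_1$, $a\ne0$. It is then a function of $T$ and the direction of the residual vector. Under normal errors that direction is uniform, and independent of $(\hat\alpha(R),\xi,s)$. Averaging over it gives a function of $|T|$. By the Rao–Blackwell theorem this strictly lowers the normal risk, unless $p$ already had that form almost everywhere. So every invariant weight that cannot be improved under normality is covered by (2.2).

Let $A=\sqrt n(\hat\alpha(U)-\alpha)$. Then $EA^2=\sigma^2v_n$, where $v_n\to v=(Q^{-1})_{11}$. Also

$$\sqrt n(\check\alpha-\alpha)=A+\gamma_n\,\xi\, w_n(|T|),\qquad \gamma_n=\frac{\langle X_1,X_2\rangle}{d_n\|X_1\|^2}\to\gamma\ne0 .$$

The normalized risk does not depend on $\alpha$. Write

$$r_n(\beta,P)=nE(\check\alpha-\alpha)^2,\qquad \Delta_n(\beta,P)=E\,\xi^2w_n(|T|)^2 .$$

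Then

$$\tfrac12\gamma_n^2\Delta_n-\sigma^2v_n\ \le\ r_n\ \le\ 2\gamma_n^2\Delta_n+2\sigma^2v_n. \tag{2.3}$$

Since $\Delta_n(0,P)\le\sigma^2$, the risk at $\beta=0$ is always bounded. For symmetric $P$ it is even in $\beta$.

Some of our upper bounds require that a false model be discarded quickly:

$$n\sup_{u\ge\epsilon\sqrt n}w_n(u)^2\to0\quad\text{for every }\epsilon>0. \tag{2.4}$$

This is a deterministic form of condition (i) in Proposition 4.2 of [4]. It is not needed in Section 3.

We use one elementary fact repeatedly.

**(UI)** If $\eta_i$ are independent, identically distributed and centered, with finite variance, then the variables $(\sum a_i\eta_i)^2$ with $\sum a_i^2\le C$ are uniformly integrable. In particular, each exceeds $\delta n$ with probability $o(1/n)$, for fixed $\delta>0$.

For the proof, split $\eta_i$ into a centered bounded part and a remainder of small variance. The weighted sum of the bounded parts has a bounded fourth moment. The fact applies to $A^2$ and $V^2$. It also applies to $\|H\mathbf e\|^2$, which is a sum of two such squares.

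**Proposition 2.1.** *Let $\beta\ne0$ and $0<\epsilon\le|\beta|/(4\sigma)$, and put $\Omega=\{|V|\le|\mu|/2,\ |T|<\epsilon\sqrt n\}$. Then $S>2n\sigma^2$ on $\Omega$, and*

$$\Delta_n\le E[\xi^2w_n(|T|)^2;\Omega]+Cn\sup_{u\ge\epsilon\sqrt n}w_n(u)^2+o(1). \tag{2.5}$$

*If (2.4) holds, then*

$$r_n=\sigma^2v+(\gamma^2+o(1))\Delta_n+o(1). \tag{2.6}$$

*If in addition $Ee_1^4<\infty$, then $r_n\to\sigma^2v$.*

*Proof.* On $\Omega$ we have $s=|\xi|/|T|>2\sigma d_n$, which gives the first claim. If $|V|>|\mu|/2$ then $\xi^2\le9V^2$, so this event contributes $o(1)$ to $\Delta_n$ by (UI). Otherwise $\xi^2\le Cn$. This proves (2.5).

The law of large numbers gives $P(\Omega)\to0$. Under (2.4), therefore, $D=\xi w_n(|T|)$ tends to zero in probability. For every $\delta>0$,

$$E|AD|\le\delta E|A|+\{E[A^2;|D|>\delta]\}^{1/2}\Delta_n^{1/2}.$$

By (UI), the cross term in $r_n$ is $o(1+\Delta_n)$, and (2.6) follows. With a fourth moment, (UI) applied to $e_i^2-\sigma^2$ gives $P(\Omega)=o(1/n)$. Then $\Delta_n\to0$ by (2.5). $\square$

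Thus, under (2.4), four moments suffice for the fixed-parameter conclusion of [4]. We now turn to what happens with fewer.

## 3. Lower bounds on the risk at a fixed parameter

For $2\le q<4$ and $b>0$, define

$$M_n(q,b)=\sup_{|\beta'|\le b}\left(\frac{|\beta'|}{\sqrt n}\right)^{q-2}r_n(\beta',\Phi), \tag{3.1}$$

with $0^0=1$. In particular, $M_n(2,b)$ is the worst-case normal risk over $[-b,b]$.

Let $\mathcal P_q$ be the set of symmetric densities with variance at most one and finite $q$th moment. It is complete under the metric

$$\|f-g\|_q=\int(1+|x|^q)\,|f(x)-g(x)|\,dx .$$

A property holds for *generic* $f\in\mathcal P_q$ if it holds on a countable intersection of dense open sets. By Baire's theorem, it then holds for densities arbitrarily close to the standard normal.

**Theorem 3.1.** *Let the weights in (2.2) be arbitrary. Fix $2\le q<4$ and $0<b<|\beta|$. Suppose that $m_n\ge1$ and $\limsup_n M_n(q,b)/m_n=\infty$. Then, for generic $f\in\mathcal P_q$,*

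$$\limsup_{n\to\infty}\ r_n(\beta,f)/m_n=\infty .$$

**Theorem 3.2.** *Suppose that, under normal errors and $\beta=0$, the weight $w_n(|T|)$ converges in probability to a constant $w_*>0$. This includes every strongly consistent rule (2.2). Then for generic $f\in\mathcal P_2$ there are sample sizes $n_j\to\infty$ such that*

$$\inf_{1/j\le|\beta|\le j}r_{n_j}(\beta,f)>j\qquad(j=1,2,\dots).$$

*Hence $\sup_nr_n(\beta,f)=\infty$ for every $\beta\ne0$. Moreover, $\sup_n\int r_n(\beta,f)\,d\Pi(\alpha,\beta)=\infty$ for every probability measure $\Pi$ with $\Pi(\beta\ne0)>0$.*

The proofs rest on two propositions. The first shows that a large normal risk requires $u^2w_n(u)^2$ to be large on some unit interval.

**Proposition 3.1.** *Let $2\le q<4$ and $0<b<b_1$. Define*

$$W_n=\max_{h\in\mathbb Z,\ 0\le h\le b_1\sqrt n}\left(\frac{h+1}{n}\right)^{q-2}\int_h^{h+1}u^2w_n(u)^2\,du .$$

*Then $M_n(q,b)\le C(1+W_n)$.*

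*Proof.* It suffices to consider $0<\beta'\le b$. Take standard normal errors and write $\mu'=\sqrt n\,d_n\beta'$.

The events $\{|T|>b_1\sqrt n\}$ and $\{s>2\}$ have probability at most $Ce^{-cn}$, uniformly in $\beta'$. Since $E\xi^4\le Cn^2$, they contribute $o(1)$ to $\Delta_n(\beta',\Phi)$.

If $s\le2$ and $|T|<\mu'/4$, then $|\xi|<\mu'/2$. This event contributes at most $(\mu'/2)^2P(|V|>\mu'/2)\le1$.

The range $\mu'/4\le|T|\le b_1\sqrt n$ remains. It is covered by unit intervals $[h,h+1]$ on which

$$\int_h^{h+1}u^2w_n(u)^2\,du\le(4n/\mu')^{q-2}W_n .$$

Given $s$, the variable $T$ has a unimodal density bounded by $s$. The suprema of this density over the intervals $[j,j+1]$, $j\in\mathbb Z$, therefore sum to at most $1+3s$. Since $\xi^2=s^2T^2$, this range contributes at most $E[s^2(1+3s)]\,(4n/\mu')^{q-2}W_n$.

Now apply (2.3) and multiply by $(\beta'/\sqrt n)^{q-2}$. $\square$

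The second proposition uses a single large error to steer $T$ across a prescribed interval. No regularity of $w_n$ is needed.

**Proposition 3.2.** *Let $g$ be a symmetric density with compact support and variance $\tau^2$, and let $\mathcal B\subset(0,\infty)$ be compact. Put $t_0(x)=\mu/\sqrt{\tau^2+x^2}$. There are constants $c>0$, $C_0\ge1$ and $n_0$ with the following property.*

*Let $n\ge n_0$, $\beta\in\mathcal B$, $h\ge2C_0$, $1\le\ell\le h$ and $0<p\le1/n$. Let $J\subset(0,\infty)$ be a compact interval such that*

$$t_0(J)\supset[h-C_0,\ h+\ell+C_0].$$

*Let $k$ be the uniform density on $\sqrt nJ\cup(-\sqrt nJ)$, and put $f=(1-p)g+pk$. Then*

$$\Delta_n(\beta,f)\ \ge\ \frac{c\,np\,\mu^3}{h^4\,|J|}\int_h^{h+\ell}u^2w_n(u)^2\,du. \tag{3.2}$$

*Proof.* Call an index $i$ *ordinary* if $H_{ii}\le4/n$. Since $H$ has trace two, at least $n/2$ indices are ordinary. For each of them $|z_i|\le2$, because $z_i^2/n\le H_{ii}$.

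Fix an ordinary $i$. Consider the event that $e_i$ is drawn from the positive half of $k$ and all the other errors are drawn from $g$. Its probability is $\frac p2(1-p)^{n-1}\ge p/6$, and these events are disjoint for different $i$. Conditionally on this event, $e_i=\sqrt n\,x$ with $x$ uniform on $J$.

Let $\mathbf e^\circ$ be $\mathbf e$ with its $i$th coordinate replaced by zero, and let $V^\circ=n^{-1/2}\langle z,\mathbf e^\circ\rangle$. We have

$$E(V^\circ)^2\le\tau^2,\qquad E(H\mathbf e^\circ)_i^2\le4\tau^2/n,\qquad E\|H\mathbf e^\circ\|^2\le2\tau^2 .$$

Also $\|\mathbf e^\circ\|^2$ has mean $(n-1)\tau^2$ and variance at most $Cn$. So, with probability at least $1/2$,

$$|V^\circ|\le C,\qquad |(H\mathbf e^\circ)_i|\le Cn^{-1/2},\qquad \big|\,\|(I-H)\mathbf e^\circ\|^2-n\tau^2\big|\le C\sqrt n .$$

Fix such an $\mathbf e^\circ$, and regard $s$ and $T$ as functions of $x$. Uniformly in $x\ge0$,

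$$s(x)^2=\frac{\|(I-H)\mathbf e^\circ\|^2}{n}-\frac{2x(H\mathbf e^\circ)_i}{\sqrt n}+(1-H_{ii})x^2=(\tau^2+x^2)\{1+O(n^{-1/2})\}.$$

Moreover,

$$T(x)=\frac{\mu+V^\circ+z_ix}{s(x)} .$$

Since $t_0\le C\sqrt n$, it follows that $|T(x)-t_0(x)|\le C_0$ for all $x\ge0$, where $C_0\geq 1$ depends only on $g$ and $\mathcal B$. By continuity, $T(J)$ contains $[h,h+\ell]$.

The function $s$ is smooth, and $|s'|\le1$ by the triangle inequality. Hence $|T'|\le(2+|T|)/s$. On the set $J'=\{x\in J:h\le T(x)\le h+\ell\}$ we have $t_0\le3h$. Therefore $s\ge\mu/(4h)$ and $|T'|\le3h/s$ on $J'$. Consequently

$$\int_Js^2T^2w_n(|T|)^2dx\ \ge\ \frac{\mu^3}{192h^4}\int_{J'}T^2w_n(T)^2|T'|\,dx\ \ge\ \frac{\mu^3}{192h^4}\int_h^{h+\ell}u^2w_n(u)^2du .$$

The last step is the change of variables formula with multiplicities, each $u\in[h,h+\ell]$ having at least one preimage. Divide by $|J|$, multiply by the probabilities above, and sum over the ordinary indices. $\square$

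Both theorems also use the following observations on $\mathcal P_q$.

*Continuity.* For fixed $n$, the loss is at most $C_n(\beta^2+\|\mathbf e\|^2)$. Replacing the error densities one coordinate at a time gives

$$|r_n(\beta,f)-r_n(\beta,\tilde f)|\le C_n'(1+\beta^2)\|f-\tilde f\|_q. \tag{3.3}$$

*Perturbation.* The compactly supported $g\in\mathcal P_q$ with variance $\tau^2<1$ are dense. Fix such a $g$ and $0<\eta<1-\tau^2$. Suppose that $k$ is a symmetric density on $[-y,y]$, where $y\ge\sqrt n$, and put $p=\eta y^{-q}$. Then $p\le1/n$, and

$$f=(1-p)g+pk\in\mathcal P_q,\qquad\|f-g\|_q\le\eta+o(1). \tag{3.4}$$

To prove that a set is dense, it thus suffices to show that, for every such $g$ and $\eta$, it contains an $f$ of this form for arbitrarily large $n$.

*Proof of Theorem 3.1.* We may take $\beta>0$. By (3.3), the sets

$$O_j=\{f\in\mathcal P_q:\ r_n(\beta,f)>jm_n\text{ for some }n\ge j\}$$

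are open. We show that each is dense.

Fix $g$ and $\eta$ as above, take $\mathcal B=\{\beta\}$, and choose $b_1\in(b,\beta)$. By Proposition 3.1, $W_n/m_n\to\infty$ along a subsequence, to which we restrict attention. Let $h=h_n$ attain the maximum in $W_n$. Since $W_n\le(h+1)^2$, we have $h\to\infty$.

For $u\in[h-C_0,h+1+C_0]$, we have $\mu/u\ge1+\delta$ for a fixed $\delta>0$, because $b_1<\beta$. As $\tau<1$, the equation $t_0(x)=u$ has the solution $x(u)=(\mu^2/u^2-\tau^2)^{1/2}$. It satisfies

$$c\,\frac\mu h\le x(u)\le\frac{2\mu}h,\qquad|x'(u)|=\frac{\mu^2}{u^3x(u)}\le\frac{C\mu}{h^2}.$$

Let $J$ be the range of $x(u)$, so that $|J|\le C\mu/h^2$. Put $y=2\sqrt n\,\mu/h$ and $p=\eta y^{-q}$. Then $\sqrt nJ\subset(0,y]$ and $\sqrt n\le y\le Cn/(h+1)$. Proposition 3.2 with $\ell=1$ gives

$$\Delta_n(\beta,f)\ge c\,py^2\int_h^{h+1}u^2w_n(u)^2du=c\,\eta\,y^{2-q}\int_h^{h+1}u^2w_n(u)^2du\ge c'\eta W_n .$$

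By (2.3), $f\in O_j$ for all large $n$ in the subsequence. Hence $O_j$ is dense. The conclusion holds on $\bigcap_jO_j$. $\square$

*Proof of Theorem 3.2.* Let

$$O_j=\Big\{f\in\mathcal P_2:\ \inf_{1/j\le|\beta|\le j}r_n(\beta,f)>j\text{ for some }n\ge j\Big\}.$$

This set is open by (3.3). Fix $g$ and $\eta$, take $\mathcal B=[1/j,j]$, and let $h\ge2C_0$ be a constant to be chosen.

Under normal errors and $\beta=0$, the densities of $T$ are bounded below on $[h,2h]$, uniformly in large $n$. The hypothesis therefore gives $\int_h^{2h}|w_n-w_*|\to0$. So for large $n$,

$$\int_h^{2h}u^2w_n(u)^2du\ge w_*^2h^3 .$$

Take

$$J=\frac{\sqrt n}{h}\Big[\frac1{4j},\,4j\Big],\qquad y=\frac{4jn}{h},\qquad p=\frac{\eta}{y^2}.$$

At the endpoints of $J$, the function $t_0$ tends to $4j\beta h\ge4h$ and to $\beta h/(4j)\le h/4$, uniformly in $\beta\in\mathcal B$. Hence Proposition 3.2 applies with $\ell=h$. For all large $n$ it yields

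$$\inf_{\beta\in\mathcal B}\Delta_n(\beta,f)\ \ge\ c\cdot\frac{\eta h^2}{n}\cdot\frac{n^{3/2}}{h^4}\cdot\frac{h}{\sqrt n}\cdot w_*^2h^3=c\,\eta\,w_*^2h^2,$$

where $c$ does not depend on $h$. If $h$ is large enough, (2.3) and symmetry give $f\in O_j$. So $O_j$ is dense.

For $f\in\bigcap_jO_j$, the integrated risk at $n_j$ is at least $j\,\Pi(1/j\le|\beta|\le j)$, which tends to infinity. $\square$

**Remark 3.1.** The density in these theorems is fixed once and for all. Under it, $\hat\alpha(U)$ has normalized risk at most $v_n$ at every parameter. The divergence is entirely due to the weights.

## 4. Matching upper bounds

The usual rules give less weight to $R$ as the evidence against it grows. For such rules Theorem 3.1 has a converse.

**Theorem 4.1.** *Suppose that each $w_n$ is nonincreasing. Let $2\le q<4$, $b>0$, $\beta\ne0$ and $E|e_1|^q<\infty$.*

*(i) If (2.4) holds, then $r_n(\beta,P)=\sigma^2v+o\{1+M_n(q,b)\}$.*

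*(ii) With or without (2.4), $r_n(\beta,P)=O\{1+M_n(2,b)\}$.*

*Proof.* We first show that

$$B_n:=\sup_{0\le u\le b\sqrt n}(u/n)^{q-2}u^2w_n(u)^2\le C\{1+M_n(q,b)\}. \tag{4.1}$$

Values $u\le4$ contribute at most 16. For $4\le u\le b\sqrt n$, take standard normal errors and $\beta'=u/(2\sqrt n\,d_n)\le b$. With probability at least $1/2$ we have $|V|\le1$ and $s\ge3/4$. Then $u/4\le\xi\le3u/4$ and $|T|\le u$. By monotonicity, $\Delta_n(\beta',\Phi)\ge u^2w_n(u)^2/32$. Since $\beta'/\sqrt n\ge u/(3n)$, the bound (4.1) follows from (2.3).

Now apply Proposition 2.1 with some $\epsilon\le b$. On $\Omega$ we have $|\xi|\ge c\sqrt n$ and $S\le2(S-n\sigma^2)$. Hence

$$\xi^2w_n(|T|)^2\le B_ns^2\Big(\frac n{|T|}\Big)^{q-2}=B_ns^q\Big(\frac n{|\xi|}\Big)^{q-2}\le\frac{CB_n}{n}\,|S-n\sigma^2|^{q/2}.$$

Pyke and Root [14] proved that $E|\sum_{i\le n}\eta_i|^r=o(n)$ for independent, identically distributed, centered $\eta_i$ with $E|\eta_1|^r<\infty$ and $1\le r<2$. With $r=q/2$, (2.5) becomes

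$$\Delta_n\le o(1+B_n)+Cn\,w_n(\epsilon\sqrt n)^2 .$$

Part (i) follows from (2.4), (2.6) and (4.1). For (ii), take $q=2$. Then $nw_n(\epsilon\sqrt n)^2\le B_n/\epsilon^2$, and we apply (2.3). $\square$

When $b<|\beta|$, Theorem 3.1 shows that the remainder in (i) cannot be replaced by $O(m_n)$ for any $m_n\ge1$ with $\liminf m_n/M_n(q,b)=0$.

**Corollary 4.1.** *For nonincreasing weights in (2.2), the following are equivalent.*

*(a) $\sup_nr_n(\beta,P)<\infty$ for every fixed $\beta$ and every centered $P$ with finite variance.*

*(b) $\sup_n\sup_{|\beta|\le b}r_n(\beta,\Phi)<\infty$ for every $b>0$.*

*(c) The bound in (b) holds for some $b>0$.*

*The implication from (a) to (b) holds for arbitrary weights.*

*Proof.* To pass from (a) to (b), use Theorem 3.1 with $q=2$, $m_n=1$ and $\beta>b$. Clearly (b) implies (c). Finally, (c) implies (a) by Theorem 4.1(ii), the case $\beta=0$ being automatic. $\square$

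The restriction to (2.2) cannot simply be dropped from the lower bounds. A less efficient estimate of scale avoids them.

**Proposition 4.1.** *In (2.2), replace $s$ by the mean absolute residual $\bar s=n^{-1}\sum_i|((I-H)\mathbf Y)_i|$, or by a positive constant. If (2.4) holds, the normalized risk is bounded for every fixed $\beta$ and every centered $P$ with finite variance. It tends to $\sigma^2v$ when $\beta\ne0$. If also $w_n\to1$ uniformly on compact sets, the rule is strongly consistent.*

*Proof.* At $\beta=0$ we still have $\Delta_n\le\sigma^2$. Next,

$$\Big|\bar s-n^{-1}\sum_i|e_i|\Big|\le n^{-1/2}\|H\mathbf e\| .$$

So $\bar s\to E|e_1|\in(0,\sigma]$ in probability, and (UI) gives $P(\bar s>2\sigma)=o(1/n)$.

Let $\beta\ne0$. The event $|V|>|\mu|/2$ contributes $o(1)$ to $\Delta_n$, as before. On its complement $\xi^2\le Cn$, and either $\bar s>2\sigma$ or $|\xi|/\bar s\ge c\sqrt n$. Hence $\Delta_n\to0$, the risk tends to $\sigma^2v$, and the weight tends to zero in probability.

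At $\beta=0$ the ratio $\xi/\bar s$ is bounded in probability, which gives the last claim. The same proof works for a constant scale. $\square$

**Remark 4.1.** Apply the normal-theory Rao–Blackwell improvement of Remark 2.1 to a strongly consistent rule based on $\bar s$. The result has the form (2.2) and the same expected weight under normality, so Theorem 3.2 applies to it. The improvement therefore destroys the boundedness guaranteed by Proposition 4.1.

## 5. Penalized criteria and some examples

We now fix the rule and ask which error laws give bounded risk. Let $\lambda_n>0$ be nondecreasing, with $\lambda_n/n$ nonincreasing and $\lambda_n=o(n/\log n)$. Eventual monotonicity is enough, since finitely many terms can be altered. We say that the weights have *penalty of order $\lambda_n$* if, for positive constants $c_1,C_1$ and all large $n$,

$$c_1\,I_{\{u^2\le c_1\lambda_n\}}\ \le\ w_n(u)\ \le\ C_1\exp\{-c_1\min(u^2,n)/\lambda_n\}. \tag{5.1}$$

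This implies (2.4). Put

$$L_n=n^2/\lambda_n,\qquad\kappa_n=n^2P(e_1^2>L_n).$$

**Theorem 5.1.** *Suppose that the weights in (2.2) have penalty of order $\lambda_n$.*

*(i) Let $P$ be centered with finite variance, and let $\beta\ne0$. Then $r_n(\beta,P)$ is bounded if and only if $\kappa_n$ is bounded. It tends to $\sigma^2v$ if and only if $\kappa_n\to0$.*

*(ii) If $\sum_n(n\lambda_n)^{-1}=\infty$, then $\liminf_nr_n(\beta,P)=\sigma^2v$ for all such $P$ and $\beta$.*

*(iii) If $\sum_n(n\lambda_n)^{-1}<\infty$, there is a symmetric $P$ with finite variance such that $r_n(\beta,P)\to\infty$ for every $\beta\ne0$.*

*Proof.* We derive a lower and an upper bound for $\Delta_n$. They are converted to statements about $r_n$ by (2.6).

*Lower bound.* Let $K$ be an integer with $K\ge5\beta^2/c_1$. For an ordinary index $i$, in the notation of the proof of Proposition 3.2, consider the event

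$$KL_n<e_i^2\le(\beta n/10)^2,\qquad\max_{l\ne i}e_l^2\le KL_n,\qquad|V^\circ|\le|\mu|/4,\qquad|(H\mathbf e^\circ)_i|\le1 .$$

These events are disjoint for different $i$. The last three conditions are independent of $e_i$. By Markov's inequality and $L_n/n\to\infty$, they hold with probability tending to one, uniformly in $i$.

On this event $|\mu|/2\le|\xi|\le3|\mu|/2$, and

$$ns^2\ge(1-4/n)e_i^2-2|e_i|\ge e_i^2/2 .$$

So $T^2\le5\beta^2\lambda_n/K\le c_1\lambda_n$, and the weight is at least $c_1$. Finite variance gives $n^2P(|e_1|>|\beta|n/10)\to0$. Summing over $i$, we obtain

$$\Delta_n\ge c\,n^2P(e_1^2>KL_n)-o(1). \tag{5.2}$$

*Upper bound.* Put $\zeta_i=\min(1,e_i^2/L_n)$ and $\rho_j(n)=E\zeta_1^j$. Apply Proposition 2.1 with some $\epsilon\le1$. On $\Omega$ we have $cn^2/S\le T^2\le n$ and $S\le2(S-n\sigma^2)$. Hence

$$\xi^2w_n(|T|)^2\le Cn\,e^{-cL_n/S}\le Cn\min\{1,(S-n\sigma^2)/L_n\}^4 .$$

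The probability that some $e_i^2$ exceeds $L_n$ is at most $n\rho_4(n)$. If none does, then $(S-n\sigma^2)/L_n\le\sum_i(\zeta_i-E\zeta_i)$. This sum has fourth moment at most $16n\rho_4(n)+3n^2\rho_2(n)^2$. Therefore

$$\Delta_n\le Cn^2\rho_4(n)+Cn^3\rho_2(n)^2+o(1). \tag{5.3}$$

*Part (i).* The sequence $L_n/n$ is nondecreasing. For $Kn\le m<K(n+1)$ this gives $\kappa_m\le4K^2n^2P(e_1^2>KL_n)$. Both necessity claims now follow from (5.2).

Conversely, suppose that $\kappa_n$ is bounded. For $1/n\le u\le1$ and $m=\lfloor un\rfloor$ we have $L_m\le uL_n$. Thus $P(e_1^2>uL_n)\le4\kappa_m/(un)^2$. Integrating this tail bound gives

$$n^2\rho_4(n)\le n^{-2}+16\int_{1/n}^1u\,\kappa_{\lfloor un\rfloor}\,du,\qquad n^2\rho_2(n)\le C\log n .$$

By (5.3), $\Delta_n$ is bounded. If $\kappa_n\to0$, dominated convergence gives $\Delta_n\to0$.

*Part (ii).* We have $2L_n\le L_{2n}\le4L_n$. Grouping the sample sizes in dyadic blocks and summing two geometric series,

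$$\sum_n\frac{n^2\rho_4(n)}{n\lambda_n}=E\sum_n\frac{L_n}{n}\min\Big(1,\frac{e_1^2}{L_n}\Big)^4\le4E\sum_{j\ge0}L_{2^j}\min\Big(1,\frac{e_1^2}{L_{2^j}}\Big)^4\le16\sigma^2 .$$

The series $\sum(n\lambda_n)^{-1}$ still diverges when restricted to $\mathcal N=\{n:\lambda_n\le n^{1/3}\}$. Hence $n^2\rho_4(n)\to0$ along a subsequence of $\mathcal N$. Since $\rho_2(n)\le\sigma^2/L_n$, we also have $n^3\rho_2(n)^2\le\sigma^4\lambda_n^2/n\to0$ on $\mathcal N$. So $\liminf\Delta_n=0$ by (5.3).

*Part (iii).* Here $\sum_j1/\lambda_{2^j}<\infty$. Choose $K_j\uparrow\infty$ with $\sum_jK_j^2/\lambda_{2^j}<\infty$. For all large $j$, split mass $K_j4^{-j}$ equally between the points $\pm(K_jL_{2^j})^{1/2}$. These masses are summable, because $K_j^2=O(2^j)$. Put the remaining mass at zero.

The resulting law has variance at most $\sum_jK_j^2/\lambda_{2^j}$. If $2^{j-1}<n\le2^j$ and $j$ is large, then $n^2P(e_1^2>KL_n)\ge K_j/4$. Now apply (5.2). $\square$

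For regularly varying tails, the excess risk of a pre-test estimator has an explicit form.

**Proposition 5.1.** *Let $w_n(u)=I_{\{u^2\le\lambda_n\}}$, with $\lambda_n$ as above. Suppose that $P(|e_1|>y)$ is regularly varying with index $-\nu$, where $\nu>2$. Then, for $\beta\ne0$,*

$$r_n(\beta,P)=\sigma^2v+(1+o(1))\,\gamma^2|\beta|^{2-\nu}\kappa_n+o(1).$$

*Proof.* We use the following large deviation theorem, a special case of the one for consistently varying tails in [12]. If $\eta_i\ge0$ are independent and identically distributed, with finite mean and a regularly varying tail, then

$$P\Big(\sum_{i\le n}(\eta_i-E\eta_i)>x\Big)\sim nP(\eta_1>x)\quad\text{uniformly for }x\ge n .$$

Fix $0<\delta<1/4$, and let $G=\{|V|\le\delta|\mu|,\ \|H\mathbf e\|^2\le n\}$. By (UI), $P(G^c)=o(1/n)$ and $E[\xi^2;G^c]=o(1)$. Recall that $ns^2=S-\|H\mathbf e\|^2$ and $n=o(L_n)$. On $G$, therefore,

$$S-n\sigma^2>(1+2\delta)^2\beta^2L_n\ \Longrightarrow\ T^2\le\lambda_n\ \Longrightarrow\ S-n\sigma^2>(1-2\delta)^2\beta^2L_n .$$

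On $G$ we also have $(1-\delta)^2\le\xi^2/\mu^2\le(1+\delta)^2$. Apply the cited theorem to $e_i^2$, use regular variation, and let $\delta\downarrow0$. This gives $\Delta_n=(1+o(1))|\beta|^{2-\nu}\kappa_n+o(1)$. The result follows from (2.6). $\square$

**Example 5.1 (BIC and Bayesian weights).** With the variance estimated, the odds $(1-w_n)/w_n$ under BIC averaging are

$$n^{-1/2}(1+u^2/n)^{n/2}.$$

Under the $g$-prior with $g=n$ and equal prior model probabilities (see [10]), the posterior odds are

$$(1+n)^{-1/2}\Big(1+\frac{u^2}{n+1+u^2/n}\Big)^{(n-1)/2}.$$

Both are increasing in $u$. Both lie between $c\,n^{-1/2}e^{c\min(u^2,n)}$ and $n^{-1/2}e^{u^2/2}$. Using $w_n\le w_n^{1/\log n}$, we obtain (5.1) with $\lambda_n=\log n$.

By Proposition 3.1 and (4.1), $M_n(2,b)\asymp\log n$. So, under finite variance, the normalized risk at a fixed $\beta\neq0$ is $o(\log n)$. By Theorem 3.1, no bound $O(m_n)$ with $1\le m_n=o(\log n)$ holds for all such error laws.

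**Example 5.2 (the adaptive weights of [4]).** Make these weights scale invariant by substituting $x=T/\sqrt n$ for $\hat\beta(U)$. With $\Lambda$ the logistic function, they become

$$\tfrac12\Lambda\{-a_nx(x-k_n)\}+\tfrac12\Lambda\{-a_nx(x+k_n)\}.$$

This is at least $\Lambda(-1)/2$ when $a_nx^2\le1$, and it is always at most $\exp(a_nk_n^2/2-a_nx^2/2)$. Take $a_n=(\log n)^2$, as in the simulations of [4], and suppose that $a_nk_n^2=O(1)$. Then (5.1) holds with $\lambda_n=n/(\log n)^2$.

For Student errors with three degrees of freedom, (5.2) gives

$$r_n(\beta,P)\ge c\sqrt n/(\log n)^3$$

at every fixed $\beta\ne0$, for all large $n$.

The table lists the condition of Theorem 5.1(i) for several rules. Finite variance is assumed throughout.

| Rule | $\lambda_n$ | The risk at a fixed $\beta\ne0$ is bounded exactly when $P(\lvert e_1\rvert>y)$ is |
|---|---|---|
| AIC selection | $1$ | $O(y^{-2})$, which always holds |
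| Hannan–Quinn selection | $\log\log n$ | $O\{y^{-2}/\log\log y\}$ |
| BIC or $g$-prior weights | $\log n$ | $O\{y^{-2}/\log y\}$ |
| Pre-test, $0<a<1$ | $n^a$ | $O\{y^{-4/(2-a)}\}$ |
| Example 5.2 | $n/(\log n)^2$ | $O\{y^{-4}(\log y)^4\}$ |

Letting $a\uparrow1$ in the fourth row shows that the fourth moment in Proposition 2.1 cannot be replaced by any moment of order $q<4$.

## 6. Discussion and conclusions

Fixing the parameter was proposed in [4] as a weaker requirement than minimaxity. It is indeed weaker when the errors are normal or the scale is known. For monotone rules based on the $t$-statistic, it ceases to be weaker once it is required under all finite-variance errors. By Corollary 4.1, it is then the same as attaining the minimax rate on bounded parameter sets under normality. An objection to parameters that depend on $n$ therefore does not dispose of the conflict found in [16], since rare large errors expose the estimator to the same values of the $t$-statistic.

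The severity depends on the penalty. For BIC, Theorem 5.1(ii) confines the divergence to subsequences, and by part (i) any moment of order above two removes it. For polynomial penalties, Student errors with sufficiently heavy tails and finite variance already give polynomial growth. Proposition 4.1 provides a simple remedy, although the scale-invariant version of it is open to Rao–Blackwell improvement under normality.

Our results concern two nested models and squared error loss. They leave the fixed-parameter bound of [4] intact under its own assumptions, and they do not address its bootstrap theorem. With several uncertain coefficients, one large error shrinks all the $t$-statistics together, and so reaches only local alternatives near the ray through the true parameter. We do not know the right analogue of Corollary 4.1 in that setting.
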